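# A Short Proof of the Optimality of Bit Allocation for Hierarchical Gradient Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge learning, devices must compress high-dimensional stochastic gradients before uploading them. Du, Yang and Huang designed a hierarchical quantizer for this purpose. Their main theorem states that its logarithmic distortion is within an explicit gap of the Gaussian rate-distortion limit. This paper gives a short, self-contained proof with a smaller gap. The gap tends to $\ln 2$, so a factor of two may be lost, and Rankin's elementary bound on spherical codes loses just that factor. One count of the codewords in a spherical cap therefore controls the block quantizer on every input, and one chi-squared variance controls the hinge vector. No random coding or tail estimate is needed. We also examine the second theorem of Du, Yang and Huang, on the learning convergence rate. We show that it fails under its listed assumptions, and we prove a corrected version.

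## I. Introduction

Federated edge learning (FEEL) trains a model by averaging stochastic gradients uploaded by many devices. The cost of these uploads has motivated much work on gradient compression. Du, Yang and Huang [1] proposed a vector quantizer assembled from low-dimensional Grassmannian codebooks. Most of their analysis, including four of their five appendices, leads to the theorem that their bit allocation attains the optimal scaling of distortion [1, Theorem 1]. We take this as their main theorem and simplify its proof. All references to [1] are to the arXiv version of October 2019.

### A. Stochastic Gradient Quantization

Early schemes such as QSGD [2] and signSGD [3] treat the coefficients of a gradient one at a time. The scheme of [1] instead encodes the norm of the gradient, the directions of its blocks, and a *hinge vector* that records the relative block norms. Grassmannian codebooks were later combined with compressed sensing in [4]. In [5], the rate-distortion limit is approached by quantizing the whole direction with a sphere covering. Other schemes apply a random rotation before a scalar quantizer [6], [7] or a block quantizer [8]. These works analyze different quantizers, and we know of no proof of [1, Theorem 1] besides the original.

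### B. Grassmannian Quantization and Line Packing

The block codebook in [1] is designed by line packing, that is, by maximizing the minimum distance between lines [9]. Its distortion is taken from a theorem of Dai, Liu and Rider [10], which rests on a volume formula and extreme order statistics. That theorem concerns random and distortion-optimal codebooks, so it does not directly cover packings. The hinge vector is then analyzed in [1] using Stirling's formula, the Chebyshev and Chernoff inequalities, and a localized random codebook with three error events.

We use two known facts about packings instead. First, a best packing with the fewest closest pairs is also a covering, as recorded by Bondarenko, Hardin and Saff [11, Theorem 1]. Second, a large packing has a small minimum distance. This is Rankin's bound [12], which goes back to Blichfeldt's method and was extended to Grassmann manifolds by Barg and Nogin [13]. We prove both facts in a few lines, the second by the usual Johnson–Elias count. Our contribution is to show that they suffice for the theorem of [1].

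### C. Contributions and Organization

- **Distortion Analysis:** Three short lemmas and the law of cosines give a non-asymptotic bound on the mean squared error (MSE). The bound applies to the MSE itself, with no chordal surrogate. The hinge distortion is at most $2/L$ for block length $L$, compared with order $L^{-1/2}$ in [1].

- **Optimality of Bit Allocation:** We deduce [1, Theorem 1] for both allocation schemes of [1], with the stated gap and without its remainder term. No result of [1] or [10] is assumed.

- **Learning Convergence Rate:** The convergence theorem [1, Theorem 2] cannot be proved as stated, since the quantizer is biased. We give a counterexample and identify hypotheses under which the stated bound holds. We then obtain convergence for a randomized form of the quantizer by standard methods.

*Organization:* Sections II and III describe the model and the quantizer. Section IV bounds the distortion, and Section V presents the main theorem. Section VI treats convergence, and Section VII concludes. The longer proofs are in the Appendix.

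## II. System Model and Problem Formulation

A server and $K$ devices minimize a loss $F$ on $\mathbb R^d$. In iteration $n$, device $k$ computes a stochastic gradient at the model $\boldsymbol\theta_n$ and uploads a quantized version $\hat{\mathbf g}^{(k)}_n$. The server then computes

$$
\text{(Model updating)}\qquad \boldsymbol\theta_{n+1}=\boldsymbol\theta_n-\eta\,\hat{\mathbf g}[n],\qquad \hat{\mathbf g}[n]=\frac1K\sum_{k=1}^K\hat{\mathbf g}^{(k)}_n. \tag{1}
$$

Sections III–V concern a single gradient $\mathbf g$. As in the bit-allocation problem of [1], we take $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $d=ML$, with $M\ge2$ blocks of length $L\ge3$. For a budget of $B$ bits, write

$$
\text{(Rate and distortion)}\qquad R=\frac Bd,\qquad D=\frac1d\,\mathbb E\|\mathbf g-\hat{\mathbf g}\|^2. \tag{2}
$$

The problem is to compare $\ln D$ with $-2R\ln2$ when $R\le1$. The chordal distance between unit vectors is $d_c(\mathbf x,\mathbf y)=\sqrt{1-(\mathbf x^T\mathbf y)^2}$.

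## III. Hierarchical Gradient Quantization

Split $\mathbf g$ into blocks $\mathbf g_1,\dots,\mathbf g_M\in\mathbb R^L$, and set

$$
\rho=\|\mathbf g\|,\qquad \mathbf f=\frac{\mathbf g}{\rho},\qquad \mathbf s_i=\frac{\mathbf g_i}{\|\mathbf g_i\|},\qquad h_i=\frac{\|\mathbf g_i\|}{\rho}.
$$

The hinge vector $\mathbf h=(h_1,\dots,h_M)$ has unit norm. By rotational invariance, $\rho$ is independent of $\mathbf f$, and hence of $\mathbf h$.

The quantizer of [1] replaces $\rho$, each $\mathbf s_i$, and $\mathbf h$ by their nearest codewords. Its output is

$$
\hat{\mathbf g}=\hat\rho\,\hat{\mathbf f},\qquad \hat{\mathbf f}=(\hat h_1\hat{\mathbf s}_1,\dots,\hat h_M\hat{\mathbf s}_M). \tag{3}
$$

The unit vector $\hat{\mathbf f}$ depends only on $\mathbf f$. The three codebooks below use $MB_{\mathbf s}+B_{\mathbf h}+B_\rho$ bits in total.

*1) The block codebook:* It consists of $\pm\mathbf c_1,\dots,\pm\mathbf c_J$, where $J=2^{B_{\mathbf s}-1}$ and the unit vectors $\mathbf c_j\in\mathbb R^L$ minimize

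$$
\text{(Line packing)}\qquad \mu=\max_{j\ne j'}|\mathbf c_j^T\mathbf c_{j'}|. \tag{4}
$$

For $J=1$ we set $\mu=0$. A minimizer exists by compactness. The choice among minimizers is left open in [1], and we take one with the fewest pairs attaining $\mu$.

*2) The hinge codebook:* It consists of at most $2^{B_{\mathbf h}}$ unit vectors with positive entries. We require only that $\mathbb E\,d_c^2(\mathbf h,\hat{\mathbf h})\le\mathbb E\,d_c^2(\mathbf h,\mathbf h_{\sf ref})$, where $\mathbf h_{\sf ref}=M^{-1/2}(1,\dots,1)$. This holds for a distortion-optimal codebook and for the single codeword $\mathbf h_{\sf ref}$.

*3) The norm codebook:* Let $\rho_{\max}=d+\sqrt{2d}$. Divide $[0,\rho_{\max}]$ into cells of width $\delta=2^{-B_\rho}\rho_{\max}$, and take their midpoints as codewords.

## IV. Distortion Analysis

We bound the three component errors in turn and then combine them.

*1) Distortion of the normalized block gradient:* Put

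$$
q=\left(L^2/J\right)^{\frac{2}{L-1}}. \tag{5}
$$

**Lemma 1** (Line packings cover the sphere). *Every unit vector $\mathbf s\in\mathbb R^L$ satisfies*

$$
\mathbf s^T\hat{\mathbf s}\ \ge\ \mu\ \ge\ 1-q-\frac1L .
$$

*Proof:* See Appendix A. □

The bound holds for every input, so the distribution of the block directions plays no role.

*2) Distortion of the hinge vector:*

**Lemma 2.** $\mathbb E\,d_c^2(\mathbf h,\hat{\mathbf h})\le 2/L$.

*Proof:* It suffices to treat $\hat{\mathbf h}=\mathbf h_{\sf ref}$. The distance from $\rho\mathbf h=(\|\mathbf g_1\|,\dots,\|\mathbf g_M\|)$ to the line spanned by $\mathbf h_{\sf ref}$ is $\rho\,d_c(\mathbf h,\mathbf h_{\sf ref})$. That line contains $(\sqrt L,\dots,\sqrt L)$, so

$$
\rho^2d_c^2(\mathbf h,\mathbf h_{\sf ref})\le\sum_{i=1}^M\big(\|\mathbf g_i\|-\sqrt L\big)^2\le\frac1L\sum_{i=1}^M\big(\|\mathbf g_i\|^2-L\big)^2 .
$$

Each $\|\mathbf g_i\|^2$ has mean $L$ and variance $2L$, so the right side has mean $2M$. By independence, the left side has mean $ML\,\mathbb E\,d_c^2(\mathbf h,\mathbf h_{\sf ref})$. □

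*3) Distortion of the norm:*

**Lemma 3.** $\mathbb E(\rho-\hat\rho)^2\le\delta^2/4+1$.

*Proof:* If $\rho\le\rho_{\max}$, the error is at most $\delta/2$. Otherwise it is at most $\rho\le\rho^2/\rho_{\max}$. Finally, $\mathbb E\rho^4=d^2+2d\le\rho_{\max}^2$. □

*4) Total distortion:*

**Proposition 1.** *Let $\gamma=\mathbb E\,\mathbf f^T\hat{\mathbf f}$. Then $1-\gamma\le q+3/L$. If $\delta\le5$, then*

$$
D\le 2\Big(1+\frac3{\sqrt d}\Big)\Big(q+\frac6L\Big). \tag{6}
$$

*Proof:* By Lemma 1,

$$
\mathbf f^T\hat{\mathbf f}=\sum_i h_i\hat h_i\,\mathbf s_i^T\hat{\mathbf s}_i\ \ge\ \mu\,\mathbf h^T\hat{\mathbf h}\ \ge\ \mu\,(\mathbf h^T\hat{\mathbf h})^2\ \ge\ \mu-d_c^2(\mathbf h,\hat{\mathbf h}).
$$

Lemmas 1 and 2 now give the first claim. For the second, the law of cosines gives

$$
\|\mathbf g-\hat{\mathbf g}\|^2=(\rho-\hat\rho)^2+2\rho\hat\rho\,(1-\mathbf f^T\hat{\mathbf f}).
$$

Lemma 3 yields $\mathbb E(\rho-\hat\rho)^2\le9$, so $\mathbb E\rho\hat\rho\le d+3\sqrt d$ by Cauchy–Schwarz. Since $\rho$ and $\mathbf f$ are independent,

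$$
D\le\frac9d+2\Big(1+\frac3{\sqrt d}\Big)\Big(q+\frac3L\Big).
$$

This implies (6), because $9/d\le6/L$. □

## V. Quantization Bit Allocation

It remains to substitute the allocations of [1] into (6). To write their formulas compactly, let

$$
\beta_L=\frac{1+L^{-1/16}}{1-L^{-1/16}},\qquad
\omega=\Big(\frac2L+\frac1d\Big)\ln2-\frac1L\ln\frac{2L}{L-1}+\frac{M-1}{d}\ln\frac{4\beta_LM\sqrt L}{(M-1)^2}.
$$

The Lagrange multiplier $\lambda^*$ of [1] enters only through $\tau=\log_2\ln2-\log_2\lambda^*$, which equals

$$
\tau=2R-\log_2\frac{2L}{L-1}-\frac2d\log_2\frac{\rho_{\max}}2-\frac{\omega}{\ln2}. \tag{7}
$$

The gap stated in [1] is

$$
c_{\sf gap}=\ln2+\omega+\frac2d\ln\frac{d+\sqrt d}{2}+\frac{2(\beta_L+1)}{\sqrt L}-\frac{2(\beta_L+1)^2}{L}. \tag{8}
$$

> **Scheme 1** (Quantization Bit Allocation [1]).
> $$B_\rho=\Big\lfloor\log_2\frac{\rho_{\max}}2+\frac{1+\tau}2\Big\rfloor,\qquad B_{\mathbf s}=\Big\lfloor1+\frac{L-1}2\Big(\tau+\log_2\frac{2L}{L-1}\Big)\Big\rfloor,$$
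> $$B_{\mathbf h}=\Big\lfloor\frac{M-1}2\Big(\tau+\log_2\frac{2\beta_LM\sqrt L}{M-1}\Big)\Big\rfloor.$$

> **Scheme 2** (Practical Bit Allocation [1]). Take $B_\rho$ from Scheme 1. Set $B_{\mathbf h}=0$, $\hat{\mathbf h}=\mathbf h_{\sf ref}$ and $B_{\mathbf s}=\lfloor(B-B_\rho)/M\rfloor$.

A scheme defines a quantizer only if it gives $B_{\mathbf s}\ge1$, which we assume.

**Theorem 1** (Optimality of Bit Allocation). *Every quantizer using at most $B$ bits satisfies*

$$
\ln D\ \ge\ -\frac{2\ln2}{ML}B. \tag{9}
$$

*There are absolute constants $C$ and $L_0$ such that, for $L\ge L_0$, $2\le M\le e^{\sqrt L}$ and $B\le ML$, both schemes satisfy*

$$
\ln D+\frac{2\ln2}{ML}B\ \le\ \ln2+\frac3{\sqrt{ML}}+\frac{C\ln L}{L}\ \le\ c_{\sf gap}. \tag{10}
$$

*Proof:* See Appendix B. □

Fixing any $M$ and letting $L\to\infty$ gives [1, Theorem 1], without its $O(L^{-3/2})$ term. Theorem 1 also allows $M$ to grow with $L$.

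**Remark 1** (The range of $M$). A statement uniform in $M$ needs some upper limit on $M$. For fixed $L$, the constant $c_{\sf gap}$ tends to $-\infty$ as $M\to\infty$, which would contradict (9).

The cause is a term counted twice in the printed formula for $\lambda^*$. Before rounding, the bits of Scheme 1 add up to $B+\frac{M-1}2\log_2\frac{M-1}2$. Subtracting $\frac{M-1}d\log_2\frac{M-1}2$ from $\tau$ makes the total $B$, and Appendix B covers both values of $\tau$. Scheme 2 always respects the budget.

**Remark 2** (Other block codebooks). We make no claim for minimizers of (4) that violate our tie rule. However, Theorem 1 also holds for distortion-optimal codebooks, and for random codebooks with $D$ averaged over the codebook.

To see this, draw the $\mathbf c_j$ independently and uniformly. Let $G$ be the distribution function of $d_c(\mathbf s,\mathbf c_1)$, and let $X=\min_jd_c(\mathbf s,\mathbf c_j)$. Then $G(X)$ is the least of $J$ independent uniform variables, so it has mean $1/(J+1)$. The cap bound (14) gives $\mathbb EX^{L-1}\le L/J$. By Jensen's inequality,

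$$
\mathbb E(1-\mathbf s^T\hat{\mathbf s})\le\mathbb EX^2\le q.
$$

A codebook minimizing either of these two expectations therefore has $\mathbb E\,\mathbf s^T\hat{\mathbf s}\ge1-q$. The $\mathbf s_i$ are uniform and independent of $\mathbf h$, so the proof of Proposition 1 applies with $\mathbb E\,\mathbf s^T\hat{\mathbf s}$ in place of $\mu$.

## VI. Learning Convergence Rate Analysis

We now drop the Gaussian model and return to (1). Write $\bar{\mathbf g}_n=\nabla F(\boldsymbol\theta_n)$ and $F_0=F(\boldsymbol\theta_0)$. Let $\mathbb E_n$ denote expectation given the history before iteration $n$. The convergence theorem of [1] lists three assumptions:

1. $F\ge F^*$.
2. $|F(\boldsymbol\theta+\mathbf x)-F(\boldsymbol\theta)-\nabla F(\boldsymbol\theta)^T\mathbf x|\le\frac12\sum_il_ix_i^2$ for all $\boldsymbol\theta$ and $\mathbf x$. (The square is missing in [1].)
3. The stochastic gradients are unbiased, with coordinate variances at most $\sigma_i^2$.

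Let $l_0=\max_il_i$, and run $N$ iterations with $\eta=1/\sqrt{l_0N}$. Consider the inequality

$$
\mathbb E\Big[\frac1N\sum_{n=0}^{N-1}\|\bar{\mathbf g}_n\|^2\Big]\le\frac{\sqrt{l_0}\,\big(\frac{V}{2K}+F_0-F^*\big)}{\sqrt N-\frac\kappa2\sqrt{l_0}}, \tag{11}
$$

where the denominator is assumed positive. The claim of [1, Theorem 2] is (11) with

$$
\kappa=\frac1K,\qquad V=\|\boldsymbol\sigma\|^2+\mathbb E\|\mathbf g-\hat{\mathbf g}\|^2. \tag{12}
$$

Earlier in [1], the gradient is also assumed to be isotropic. If this is meant conditionally on the model, then $\bar{\mathbf g}_n=\mathbf 0$ and (11) is trivial. If only the unconditional direction is uniform, or if isotropy is omitted, the claim is false.

**Proposition 2** (Failure of convergence). *Fix any quantizer of Section III and any $K$. There is a learning problem satisfying Assumptions 1–3, with uniformly distributed gradient directions and bounded quantization error, for which the left side of (11) does not tend to zero as $N\to\infty$.*

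*Proof:* See Appendix C. □

The example exploits the bias of the quantizer, as do the known counterexamples for signSGD [14]. The standard descent argument [15] shows which hypotheses suffice for (11).

**Theorem 2** (Learning Convergence Rate). *Under Assumptions 1 and 2, inequality (11) holds whenever, for all $n$,*

$$
\mathbb E_n\hat{\mathbf g}[n]=\bar{\mathbf g}_n,\qquad \mathbb E_n\|\hat{\mathbf g}[n]\|^2\le\kappa\|\bar{\mathbf g}_n\|^2+\frac VK. \tag{13}
$$

*Proof:* Since $l_0\eta^2=1/N$, Assumption 2 and (13) give

$$
\mathbb E_nF(\boldsymbol\theta_{n+1})\le F(\boldsymbol\theta_n)-\Big(\eta-\frac\kappa{2N}\Big)\|\bar{\mathbf g}_n\|^2+\frac V{2KN}.
$$

Take expectations, sum over $n<N$, and use $F\ge F^*$. Dividing by $N\eta-\kappa/2$ gives (11). □

The proof in [1] treats quantization errors as having mean zero and distinct high-dimensional vectors as orthogonal. This amounts to assuming (13) with the values (12), and Theorem 2 then returns exactly the stated bound.

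The value $\kappa=1/K$ is not valid in general, even without noise or quantization. For $F(\theta)=\theta^2/2$ and $N=1$, it would give $\theta_0^2\le K\theta_0^2/(2K-1)$, which fails for $K\ge2$ and $\theta_0\ne0$.

The bias can be removed by a random rotation and a rescaling, an idea taken from [6], [7]. For each upload, the device and the server share a fresh uniformly random orthogonal matrix $\mathbf U$. The device sends $\hat{\mathbf f}(\mathbf U\mathbf f)$, together with an unbiased random rounding $\tilde\rho$ of $\rho$ to a neighboring multiple of $\delta$. This takes a bounded number of bits if the gradient norms are bounded. The server uses

$$
\text{(Randomized quantizer)}\qquad \hat{\mathbf g}=\gamma^{-1}\tilde\rho\;\mathbf U^T\hat{\mathbf f}(\mathbf U\mathbf f).
$$

Here $\gamma$ is the constant of Proposition 1. It is positive and at least $1-q-3/L$.

**Corollary 1.** *Suppose Assumptions 1–3 hold and the devices are conditionally independent given the history. Then the randomized quantizer satisfies (11) with*

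$$
\kappa=1+\frac1{K\gamma^2},\qquad V=\frac{\|\boldsymbol\sigma\|^2+\delta^2/4}{\gamma^2}.
$$

*Proof:* See Appendix D. □

The rate is therefore $O(N^{-1/2})$, and the contribution of quantization decreases as $1/K$. No isotropy assumption is needed.

## VII. Concluding Remarks

The bit-allocation theorem of [1] follows from a count of codewords in a cap, a chi-squared variance, and the law of cosines. The argument applies directly to a line-packing codebook and bounds the true MSE. The convergence theorem of [1] needs additional hypotheses, and a shared random rotation restores its $O(N^{-1/2})$ rate. We leave open whether the distortion bound holds for every optimal line packing, regardless of how ties are broken.

## Appendix

### A. Proof of Lemma 1

*1) The first inequality.* Suppose that $|\mathbf s^T\mathbf c_j|<\mu$ for all $j$. Replace one member of a pair attaining $\mu$ by $\mathbf s$. This lowers either $\mu$ or the number of pairs attaining it, contrary to the choice of the codebook.

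*2) A cap bound.* For a unit vector $\mathbf c$, a uniform unit vector $\mathbf x$ and $0\le r\le1$,

$$
\Pr\big(d_c(\mathbf x,\mathbf c)\le r\big)\ge\frac{r^{L-1}}L. \tag{14}
$$

Indeed, let $v_k$ be the volume of the unit ball in $\mathbb R^k$. The event consists of two caps. Each projects onto an $(L-1)$-dimensional ball of radius $r$, so their total area is at least $2v_{L-1}r^{L-1}$. The sphere has area $Lv_L\le2Lv_{L-1}$, because the unit ball lies in a cylinder of radius $1$ and height $2$.

*3) The second inequality.* We may assume $1-\mu-1/L>0$, and we call this number $r^2$. Let $m$ be the number of indices $j$ with $d_c(\mathbf x,\mathbf c_j)\le r$, that is, with $(\mathbf x^T\mathbf c_j)^2\ge\mu+1/L$. Let $\mathbf z$ be the sum of these codewords, each signed to have a positive inner product with $\mathbf x$. Then

$$
m^2\Big(\mu+\frac1L\Big)\le(\mathbf x^T\mathbf z)^2\le\|\mathbf z\|^2\le m+m^2\mu,
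$$

so $m\le L$. Averaging over $\mathbf x$ and using (14) gives $Jr^{L-1}/L\le L$. Hence $r^2\le q$. □

### B. Proof of Theorem 1

*1) The lower bound.* This is Shannon's converse [16], which we prove for completeness. Let $\phi_v$ be the density of $\mathcal N(\mathbf 0,v\mathbf I_d)$, and let $\mathsf Q$ be the quantizer. It has at most $2^B$ outputs, so $0<D<\infty$ and

$$
\mathbb E\,\frac{\phi_D(\mathbf g-\hat{\mathbf g})}{\phi_1(\mathbf g)}=\int\phi_D\big(\mathbf x-\mathsf Q(\mathbf x)\big)\,d\mathbf x\le2^B .
$$

The logarithm of the ratio has mean $-\frac d2\ln D$. Jensen's inequality gives (9).

*2) The upper bound.* All estimates below are uniform in $2\le M\le e^{\sqrt L}$ and $0\le R\le1$. Since $\beta_L\to1$, the definition of $\omega$ and (7) give

$$
\omega=-\frac{\ln M}L+O\Big(\frac{\ln L}L\Big),\qquad \tau=2R-1+\frac{\log_2M}L+O\Big(\frac{\ln L}L\Big). \tag{15}
$$

The correction in Remark 1 only deletes the term $(\log_2M)/L$, which affects nothing below.

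By (15), $B_\rho=\lfloor\log_2\rho_{\max}-1+R+o(1)\rfloor$. Hence $\delta\le4+o(1)\le5$ for large $L$, and $B_\rho/M=O(\ln L)$. Scheme 1 has $B_{\mathbf s}\ge(L-1)(\tau+1)/2$, and Scheme 2 has $B_{\mathbf s}\ge LR-B_\rho/M-1$. In both cases,

$$
B_{\mathbf s}\ge LR-O(\ln L).
$$

By (5), $q\le2^{-2R}e^{O(\ln L/L)}$. Since $2^{-2R}\ge1/4$, a bound of the same form holds for $q+6/L$. Taking logarithms in (6) gives the first inequality of (10).

Finally, use $\beta_L>1$, $\ln M\le\sqrt L$ and (15) in (8) to get

$$
c_{\sf gap}\ge\ln2+\frac3{\sqrt L}-O\Big(\frac{\ln L}L\Big).
$$

As $3/\sqrt{ML}\le3/\sqrt{2L}$, the second inequality of (10) holds for large $L$. □

### C. Proof of Proposition 2

Draw a uniform unit vector $\mathbf u$ once, and fix $0<\varepsilon<\delta/3$. Let $\boldsymbol\theta_0=\mathbf 0$ and

$$
F(\boldsymbol\theta)=\varepsilon\sin(\mathbf u^T\boldsymbol\theta),\qquad \mathbf g=\varepsilon\big(\cos(\mathbf u^T\boldsymbol\theta)+2\xi\big)\mathbf u,
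$$

where $\xi$ is an independent fair sign for each device and iteration. For every $\mathbf u$, Assumptions 1–3 hold with $F^*=-\varepsilon$, $l_i=\varepsilon$ and $\sigma_i=2\varepsilon$. The direction $\mathbf f=\xi\mathbf u$ is uniformly distributed.

Since $\rho\le3\varepsilon<\delta$, we always have $\hat\rho=\delta/2$, and the quantization error is bounded. The block codebook is symmetric under sign change, and ties have probability zero. Hence $\hat{\mathbf g}=\xi\mathbf w$ almost surely, where $\mathbf w=\frac\delta2\hat{\mathbf f}(\mathbf u)$.

It follows that $\mathbf u^T\boldsymbol\theta_n$ equals $-\eta\,\mathbf u^T\mathbf w/K$ times a sum of $nK$ independent fair signs. Therefore

$$
\mathbb E\big[\|\bar{\mathbf g}_n\|^2\mid\mathbf u\big]
=\varepsilon^2\,\mathbb E\big[\cos^2(\mathbf u^T\boldsymbol\theta_n)\mid\mathbf u\big]
=\frac{\varepsilon^2}2\Big(1+\cos^{nK}\frac{2\eta\,\mathbf u^T\mathbf w}K\Big).
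$$

Once $N$ is large enough that $\eta\delta\le\pi/2$, this is at least $\varepsilon^2/2$ for every $n$. The right side of (11), with the values (12), tends to zero. □

### D. Proof of Corollary 1

Fix $\mathbf g\ne\mathbf 0$; a zero gradient is sent exactly. The vector $\mathbb E[\mathbf U^T\hat{\mathbf f}(\mathbf U\mathbf f)]$ is invariant under every orthogonal map that fixes $\mathbf f$, so it is a multiple of $\mathbf f$. Its inner product with $\mathbf f$ is $\gamma$, because $\mathbf U\mathbf f$ is uniform. The independent rounding $\tilde\rho$ has mean $\rho$ and variance at most $\delta^2/4$. Thus

$$
\mathbb E[\hat{\mathbf g}\mid\mathbf g]=\mathbf g,\qquad \mathbb E\big[\|\hat{\mathbf g}\|^2\mid\mathbf g\big]\le\frac{\|\mathbf g\|^2+\delta^2/4}{\gamma^2}.
$$

By Assumption 3 and conditional independence, $\mathbb E_n\hat{\mathbf g}[n]=\bar{\mathbf g}_n$ and

$$
\mathbb E_n\|\hat{\mathbf g}[n]\|^2\le\|\bar{\mathbf g}_n\|^2+\frac{\|\bar{\mathbf g}_n\|^2+\|\boldsymbol\sigma\|^2+\delta^2/4}{K\gamma^2}.
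$$

This is (13) with the stated $\kappa$ and $V$, and Theorem 2 applies. □

## References

[1] Y. Du, S. Yang, and K. Huang, "High-dimensional stochastic gradient quantization for communication-efficient edge learning," arXiv:1910.03865, Oct. 2019.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NIPS*, 2017.

[3] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[4] Y. Oh, Y.-S. Jeon, M. Chen, and W. Saad, "FedVQCS: Federated learning via vector quantized compressed sensing," arXiv:2204.07692, 2022.

[5] A. Albasyoni, M. Safaryan, L. Condat, and P. Richtárik, "Optimal gradient compression for distributed and federated learning," arXiv:2010.03246, 2020.

[6] S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher, "DRIVE: One-bit distributed mean estimation," arXiv:2105.08339, 2021.

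[7] S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher, "EDEN: Communication-efficient and robust distributed mean estimation for federated learning," arXiv:2108.08842, 2021.

[8] H. Ann, J. Lee, and M.-h. Oh, "Block-sphere vector quantization," arXiv:2605.19972, 2026.

[9] D. J. Love, R. W. Heath, Jr., and T. Strohmer, "Grassmannian beamforming for multiple-input multiple-output wireless systems," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, pp. 2735–2747, 2003.

[10] W. Dai, Y. Liu, and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, pp. 1108–1123, 2008.

[11] A. V. Bondarenko, D. P. Hardin, and E. B. Saff, "Mesh ratios for best-packing and limits of minimal energy configurations," arXiv:1212.6211, 2012.

[12] R. A. Rankin, "The closest packing of spherical caps in $n$ dimensions," *Proc. Glasgow Math. Assoc.*, vol. 2, pp. 139–144, 1955.

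[13] A. Barg and D. Nogin, "A bound on Grassmannian codes," arXiv:cs/0512024, 2005.

[14] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," arXiv:1901.09847, 2019.

[15] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, pp. 2341–2368, 2013.

[16] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, part 4, pp. 142–163, 1959.
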